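\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf The Cost of Sensing Faults That Leave Throughput Intact: Logit Routing over Parallel Links near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensing faults in a routing system are usually assessed by the throughput that they destroy. We ask what they cost when they destroy none. We use the model of Xie and Jin, extended to $n$ parallel links: a constant demand is split by the logit rule, outflows saturate exponentially, and a faulty sensor reports an empty link. The faults follow any irreducible finite Markov chain that has a fault-free mode. Full throughput is retained exactly when $n$ linear inequalities hold. Let the demand be a fraction $1-\eps$ of capacity. When the inequalities are strict, we determine the long-run mean density of every link, up to a bounded error, as $\eps\to0$. It equals $\max\{1,1/\Gamma\}\log(1/\eps)$ plus an explicit multiple of $\log\log(1/\eps)$, where $\Gamma$ is computed from the capacities and the transition rates. The main consequences are: (i) in this regime, faults add a bounded amount of congestion if and only if $\Gamma>1$; (ii) if the inequalities hold and one is tight, the total density is of order $1/\eps$; (iii) for independent sensors with slow repair, the leading coefficient stays away from $1$ as faults become rare; (iv) for equal links with independent, identical sensors, the leading coefficient grows exponentially in $n$.
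\end{abstract}

\section{Introduction}

Route guidance sends travelers to the links that look least congested. A failed sensor can make a crowded link look empty, and until it is repaired that link draws traffic away from the others. An operator therefore needs to know how reliable the sensors must be, and how quickly they must be repaired.

Xie and Jin \cite{xj} modeled this situation by two parallel links whose sensors fail and recover according to a Markov chain. They measured resilience by the largest demand for which the densities stay bounded on average, and they bounded this resilience score from both sides. Throughput, however, cannot rank networks that all carry their full capacity. As we show, these include the two identical links with identical, independent sensors that serve as the baseline in \cite{xj}, whatever the failure and repair rates. This leads to the question of the present paper: \emph{how much congestion do sensing faults cause when they cause no loss of throughput?} We answer it near capacity, for any number of parallel links and any irreducible finite fault chain with a fault-free mode.

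Work on this and neighboring flow models has concentrated on stability and throughput. It covers random capacities \cite{ja}, cyber-physical disruptions in networks \cite{tj}, and driver non-compliance \cite{tjo}. For discrete queues, Moyal and Perry \cite{mp} studied stability under routing errors. Closest in aim is the paper of Xie, Wang and Jin \cite{xwj}, in which faults strike each arrival independently. Using \cite{fm}, they found the exact stability condition, of which ours is an analogue. They also bounded the mean queue from above by a constant over the stability margin. Hurtado-Lange and Grosof \cite{hg} obtained the heavy-traffic limit of shortest-queue routing with Markov-modulated rates.

In such queueing models, random arrivals or services produce queues of order $1/\eps$ at load $1-\eps$, and a bound on the imbalance between the queues suffices to identify the leading term. The model of \cite{xj} is different. Demand and capacity are constant, and a fault only moves traffic from one link to another. The usual heavy-traffic variance is therefore zero, and congestion is set by the rare imbalances that starve a link. Bounding the moment generating function of the imbalance near the origin, as in \cite{jhm}, is not enough here. We need to know where it diverges, and at what rate. Logarithmic heavy-traffic scaling is known to arise from other mechanisms, such as partial pooling of servers \cite{tx}. To our knowledge, it has not been studied for sensing faults.

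Our approach sets the stationary drift of exponential test functions to zero, in the spirit of the drift and transform methods \cite{es,hm}. Each test function is built from a Perron eigenvector, as in the theory of effective bandwidth \cite{em}. Sets of tied shortest queues play a role similar to the one they have in the large deviations of shortest-queue routing \cite{pv}. The main new step is to arrange the test functions in a finite family such that the error in the drift of each is dominated by later members. This gives upper and lower bounds that differ by a constant.

The contributions are (i) a formula for the mean densities with bounded error, valid in the interior of the full-throughput region, (ii) the order of the total density on the boundary of that region, and (iii) explicit consequences for repair rates, network size and unequal capacities. Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:res} applies it, and Section~\ref{sec:end} lists what remains open.

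\section{Parallel links with sensing faults}\label{sec:model}

Let $\N=\{1,\dots,n\}$, $n\ge2$, be a set of parallel links with capacities $F_k>0$, $\sum_kF_k=1$. At density $x_k\ge0$, link $k$ discharges
\[
f_k(x_k)=F_k-r_k(x),\qquad r_k(x)=F_ke^{-x_k}.
\]
Thus $R(x)=\sum_kr_k(x)$ is the unused capacity. We write $|x|$ for the one-norm, $m(x)=|x|/n$ for the average density, and $F(B)=\sum_{k\in B}F_k$.

The mode $S(t)$ is an irreducible Markov chain on a finite set $\mathcal S$, with rates $\lambda_{s,s'}$, generator $Q$ and stationary probabilities $p_s$. In mode $s$, the sensors in a set $D(s)\subseteq\N$ are faulty. Different modes may have the same set, so correlated faults and phase-type repair times are allowed. Let $\chi(s)$ be the indicator of $D(s)=\emptyset$. \emph{We assume throughout that there is a fault-free mode}, so that $p_\emptyset:=\sum_sp_s\chi(s)>0$.

The reported density $\hat x_k$ is $0$ if $k\in D(s)$ and $x_k$ otherwise. With demand $\eta$ and sensitivity $\beta>0$, the densities follow
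\begin{equation}\label{dyn}
\dot X_k=\eta\mu_k(S,X)-F_k+r_k(X),\qquad
\mu_k(s,x)=\frac{e^{-\beta\hat x_k}}{\sum_je^{-\beta\hat x_j}}.
\end{equation}
For two links and four modes, this is the model of \cite{xj}. The generator of $(S,X)$ is $\mathcal Lg=(\eta\mu-F+r)\cdot\nabla_xg+Qg$. As in \cite{xj}, the network is \emph{stable} if $\limsup_{t\to\infty}t^{-1}\int_0^t\E|X(\tau)|\,d\tau$ is bounded uniformly over initial conditions. The \emph{resilience score} is the supremum of the stable demands. We put
\[
\eps=1-\eta,\qquad L=\log(1/\eps),\qquad b=\min\{1,\beta\}.
\]
Summing \eqref{dyn} gives a balance equation in which the mode does not appear:
\begin{equation}\label{mass}
n\dot m=R-\eps.
\end{equation}

When all links are crowded, the faulty links share almost all of the demand equally. Accordingly, let $a_k(s)=1/|D(s)|$ for $k\in D(s)$ and $a_k(s)=0$ otherwise. The \emph{misdirected share} of link $k$ is
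\[
\varphi_k=\sum_{s\in\mathcal S}p_sa_k(s).
\]
Note that $\sum_k(F_k-\varphi_k)=p_\emptyset$. In the notation of \cite{xj}, $\varphi_1=p_2+p_4/2$ and $\varphi_2=p_3+p_4/2$.

\section{Congestion analysis}\label{sec:main}

For a probability vector $q$ on $\N$, let $q_*=\max_kq_k$ and
\[
v_q(s)=q\cdot\big(F-a(s)\big)-\chi(s)q_*.
\]
Let $\Lambda(\theta,q)$ be the Perron eigenvalue, that is, the largest real eigenvalue, of $Q+\theta\diag(v_q)$. Write $u_B$ for the uniform probability vector on a nonempty set $B$, with $e_k=u_{\{k\}}$ and $u=u_\N$. Then $v_u=0$.

Suppose that $\varphi_k<F_k$ for all $k$, and let $B$ be a nonempty proper subset of $\N$. The function $\Lambda(\cdot,u_B)$ is convex and vanishes at $0$, where its slope is $-\sum_{k\notin B}(F_k-\varphi_k)/|B|<0$ (see the Appendices). Let $\Gamma_B$ be its positive zero, or $\infty$ if there is none, and set
\[
\Gamma=\min_{\emptyset\ne B\subsetneq\N}\Gamma_B.
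\]
If $\Gamma<\infty$, we call $B$ and $u_B$ \emph{critical} when $\Gamma_B=\Gamma$. We let $\rho\in\{1,\dots,n-1\}$ be the largest number of critical sets in a chain under inclusion.

\begin{thm}\label{main}
Fix a network as in Section~\ref{sec:model}.
\begin{enumerate}
\item The resilience score is $1$ if and only if $\varphi_k\le F_k$ for all $k$. In that case the network is stable for every $\eta\in(0,1)$, and $\bar x_k=\lim_{t\to\infty}\E X_k(t)$ exists and does not depend on the initial condition.
\item If $\varphi_k<F_k$ for all $k$, then for every link, as $\eps\downarrow0$,
\begin{equation}\label{formula}
\bar x_k=\begin{cases}
L+O(1),&\Gamma>1,\\[2pt]
L+\rho\log L+O(1),&\Gamma=1,\\[2pt]
\Gamma^{-1}\big(L+(\rho-1)\log L\big)+O(1),&\Gamma<1.
\end{cases}
\end{equation}
\item If $\varphi_k\le F_k$ for all $k$, with equality for some $k$, then $\sum_k\bar x_k=\Theta(1/\eps)$ as $\eps\downarrow0$.
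\end{enumerate}
The implied constants depend on the network but not on $\eps$.
\end{thm}

A network without faults has $\Gamma=\infty$, so its densities are $L+O(1)$. In part 2, therefore, faults add bounded congestion exactly when $\Gamma>1$. Neither $\Gamma$ nor $\rho$ depends on $\beta$.

The following heuristic explains \eqref{formula}. While the links of $B$ are the least crowded, their average density falls at rate about $v_{u_B}(S)$. It lies $y$ below $m$ with probability about $e^{-\Gamma_By}$. An excursion may also start with one critical set and continue with smaller ones, and the free choice of $\rho-1$ changeover levels contributes a factor $y^{\rho-1}$. The unused capacity must average $\eps$, which suggests $\eps\approx\int_0^my^{\rho-1}e^{-\Gamma y}e^{-(m-y)}dy$. The proof below does not rely on this picture.

\subsection{Proof of the stability condition}\label{sec:stab}

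Suppose that $\varphi_k\le F_k$ for all $k$. Then $\bar a(s)=a(s)+\chi(s)(F-\varphi)/p_\emptyset$ is a probability vector for each $s$, and its stationary mean is $F$. We have
\[
x\cdot\mu(s,x)\le x\cdot\bar a(s)+n/\beta.
\]
Indeed, if $D(s)\neq\emptyset$, then $\mu_k\le a_k$ for $k\in D(s)$, and $x_j\mu_j\le x_je^{-\beta x_j}\le1/\beta$ for $j\notin D(s)$. If $D(s)=\emptyset$, then $(x_j-\min_kx_k)\mu_j\le1/\beta$ for all $j$.

Choose functions $w_k\ge0$ on $\mathcal S$ with $Qw_k=F_k-\bar a_k$, and let $V(s,x)=\frac12x\cdot x+\eta w(s)\cdot x$. Since $x\cdot r$ is bounded,
\[
\mathcal LV=(x+\eta w)\cdot(\eta\mu-F+r)+\eta(F-\bar a)\cdot x\le-\eps F\cdot x+C,
\]
with $C$ independent of $\eps$. Dynkin's formula gives stability, with long-run average of $\E|X|$ at most $C'/\eps$.

The process is Feller. Whenever it is stable, a weak limit of its time-averaged laws is therefore an invariant law that satisfies the same bound on the mean. The Appendices show that $\E X_k(t)$ converges to the mean of this law. \emph{From now on, $(S,X)$ has the invariant law.} Then $\E\mathcal Lg=0$ for every continuously differentiable $g$ with bounded gradient. In particular, \eqref{mass} gives
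\begin{equation}\label{ER}
\E R=\eps.
\end{equation}

Conversely, suppose only that the network is stable at demand $\eta$. By \eqref{ER}, $\eps>0$, and Jensen's inequality gives $\E e^{-\beta X_j}\le(\eps/F_j)^b$. Since $\mu_k\ge a_k-\sum_je^{-\beta x_j}$,
\[
F_k\ge\E f_k(X_k)=\eta\E\mu_k\ge\eta(\varphi_k-C\eps^b).
\]
If $\varphi_k>F_k$, this keeps $\eps$ away from zero. We have proved part 1 and the upper bound in part 3.

\subsection{Moment inequalities}

The first lemma, proved in the Appendices, shows that the critical sets govern all directions $q$.

\begin{lem}\label{spec}
Let $\varphi_k<F_k$ for all $k$, and let $q\ne u$. Then $\Lambda(\theta,q)<0$ for $0<\theta<\Gamma$. If $\Gamma<\infty$ and $q$ is not critical, then also $\Lambda(\Gamma,q)<0$. If $q$ is critical, then $\Lambda(\theta,q)>0$ for $\theta>\Gamma$, and $-\Lambda(\Gamma-\delta,q)/\delta$ lies between two positive constants for $0<\delta\le\Gamma/2$.
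\end{lem}

Let $T=T(q)=\{k:q_k=q_*\}$. For each $j\notin T$, define a \emph{successor} of $q$ by
\[
q^j=q+t_j(e_j-u_T),
\]
where $t_j$ is the largest number in $(0,b/2]$ for which the coordinates in $T$ remain maximal. This is a probability vector with
\[
\supp q^j=\supp q\cup\{j\},\qquad T(q^j)\supseteq T(q),\qquad q^j_*<q_*.
\]
Each step either enlarges $T$ or lowers the maximum by at least $b/(2n)$. So every vector has finitely many descendants, and only $u$ has no successor.

Fix a finite set $\mathcal P$ of probability vectors that contains every $u_B$ and is closed under taking successors. Inductions over $\mathcal P$ run in increasing order of $q_*$, starting from $u$. The letters $c,C$ denote positive constants that may depend on the network and on $\mathcal P$.

Call $\psi:\mathbb R_{\ge0}\to(0,\infty)$ a \emph{$\theta$-weight} if it is bounded, continuously differentiable, and $0\le\psi'\le\theta\psi$. Given a weight, write
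\[
\langle Y\rangle=\E[\psi(m(X))Y],\qquad M(\theta,q)=\langle e^{-\theta q\cdot X}\rangle.
\]
No constant below depends on $\psi$.

\begin{lem}\label{mom}
Let the network be stable, $q\in\mathcal P\setminus\{u\}$, $0<\theta\le2$, and let $\psi$ be a $\theta$-weight. Write $\Lambda=\Lambda(\theta,q)$, and let $h$ be the corresponding positive right eigenvector with $\min_sh(s)=1$. Then $h\le C$, and the following hold.
\begin{enumerate}
\item[(a)] If $\Lambda\le-4\eps$, then
\begin{align*}
|\Lambda|M(\theta,q)+\theta\Big\langle e^{-\theta q\cdot X}\sum_{k\in T}r_k\Big\rangle
&\le C\sum_{j\notin T}\big\langle e^{-\theta q\cdot X}(\chi\mu_j+e^{-bX_j})\big\rangle\\
&\le 2C\sum_{j\notin T}M(\theta,q^j).
\end{align*}
\item[(b)] In all cases,
\[
\Big\langle he^{-\theta q\cdot X}\Big(\Lambda-\theta\eps+\theta\chi\sum_j\mu_j(q_*-q_j)\Big)\Big\rangle
\le2\theta\sum_kq_k\big\langle he^{-\theta q\cdot X-bX_k}\big\rangle.
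\]
\item[(c)] If $\theta$ is fixed and $\Lambda>0$, then for small $\eps$,
\[
M(\theta,q)\le C_\theta\Big\langle e^{-\theta q\cdot X}\sum_{k\in\supp q}r_k\Big\rangle.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The bound on $h$ follows from continuity in $\theta\in[0,2]$. Let
\[
g(s,x)=h(s)\psi(m(x))e^{-\theta q\cdot x},\qquad z(s)=q\cdot a(s)+\chi(s)q_*\in[0,q_*].
\]
All faulty links have the same $\mu_k$, so $z-q\cdot\mu=\sum_{j\notin D(s)}\mu_j(z-q_j)$. Using $Qh/h=\Lambda-\theta q\cdot F+\theta z$, we obtain
\begin{equation}\label{drift}
\frac{\mathcal Lg}g=\Lambda+\theta\sum_{j\notin D(s)}\mu_j(z-q_j)-\theta q\cdot r+\frac{\psi'}{n\psi}R+\eps\Big(\theta q\cdot\mu-\frac{\psi'}{n\psi}\Big).
\end{equation}
The last term is at most $\theta\eps$ in absolute value. Also $r_j\le e^{-bx_j}$, and $\mu_j\le e^{-bx_j}$ whenever $j\notin D(s)\ne\emptyset$.

(a) The terms with $j\in T$ in the sum are nonpositive. Hence
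\[
\frac{\mathcal Lg}g\le\Lambda+\theta\eps-\theta\Big(q_*-\frac1n\Big)\sum_{k\in T}r_k+\theta\sum_{j\notin T}(\chi\mu_j+2e^{-bx_j}).
\]
Since $q_*>1/n$, $\theta\eps\le|\Lambda|/2$ and $\E\mathcal Lg=0$, the first inequality follows. For the second, note that $u_T\cdot x\ge\min_kx_k\ge0$ and $\theta t_j\le b$. Both $\chi\mu_j$ and $e^{-bx_j}$ are therefore at most
\[
\min\{1,e^{-b(x_j-u_T\cdot x)}\}\le e^{-\theta t_j(x_j-u_T\cdot x)}=e^{-\theta(q^j-q)\cdot x}.
\]

(b) By \eqref{drift}, $\mathcal Lg/g\ge\Lambda-\theta\eps+\theta\chi\sum_j\mu_j(q_*-q_j)-2\theta\sum_kq_ke^{-bx_k}$. Now use $\E\mathcal Lg=0$.

(c) For every $\zeta>0$ we have $e^{-bx_k}\le\zeta+C_\zeta r_k$. Insert this in (b), with $2\theta\zeta\le\Lambda/4$ and $\theta\eps\le\Lambda/4$.
\end{proof}

Suppose now that $\varphi_k<F_k$ for all $k$ and that $\Gamma\le1$. By Lemma~\ref{spec}, we can fix $\theta'\in(\Gamma,\Gamma+b/2]$ such that $\Lambda(\theta',q)<0$ for every noncritical $q\in\mathcal P\setminus\{u\}$. If $\Gamma<1$, we also take $\theta'\le1$. Let $\rho(q)$ be the largest size of a chain of critical sets that all contain $\supp q$, or $0$ if there is none.

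\begin{lem}\label{chain}
In this setting, let $\eps$ be small, $\sqrt\eps\le\delta\le\Gamma/2$ and $\theta=\Gamma-\delta$. For every $\theta$-weight and every $q\in\mathcal P$,
\begin{align}
M(\theta,q)&\le C\delta^{-\rho(q)}M(\theta,u),\label{c1}\\
M(\theta',q)&\le C\delta^{-(\rho(q)-1)_+}M(\theta,u),\label{c2}
\end{align}
with $C$ independent of $\eps$ and $\delta$.
\end{lem}

\begin{proof}
Both bounds are clear for $q=u$. Successors satisfy $\rho(q^j)\le\rho(q)$. If $q=u_B$ is critical, then $\rho(q^j)\le\rho(q)-1$, because $B$ can be added to any chain of sets containing $B\cup\{j\}$.

By Lemma~\ref{spec} and continuity on $[\Gamma/2,\Gamma]$, we have $\Lambda(\theta,q)\le-c$ for noncritical $q\ne u$, and $\Lambda(\theta,q)\le-c\delta$ for critical $q$. Both bounds are below $-4\eps$ for small $\eps$. Lemma~\ref{mom}(a) and induction give \eqref{c1}.

For critical $q=u_B$, apply Lemma~\ref{mom}(c) at $\theta'$, then Lemma~\ref{mom}(a) at $\theta$, and then \eqref{c1}:
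\[
M(\theta',q)\le C\Big\langle e^{-\theta q\cdot X}\sum_{k\in B}r_k\Big\rangle\le C\sum_{j\notin B}M(\theta,q^j)\le C\delta^{1-\rho(q)}M(\theta,u).
\]
For noncritical $q\neq u$, \eqref{c2} follows by induction from Lemma~\ref{mom}(a) at $\theta'$.
\end{proof}

\subsection{Proof of the upper bound}

Assume $\varphi_k<F_k$ for all $k$. We use the $\theta$-weights $\psi(y)=(e^{-\theta y}+1/A)^{-1}$. They satisfy $M(\theta,u)\le1$ and increase to $e^{\theta y}$ as $A\to\infty$.

For fixed $\theta\in(0,1]$ with $\theta<\Gamma$, Lemmas~\ref{spec} and~\ref{mom}(a) give, by induction,
\begin{equation}\label{sub}
M(\theta,e_k)\le C_\theta\qquad\text{for all $k$ and small $\eps$}.
\end{equation}
Letting $A\to\infty$ and using Jensen's inequality, we get $\E m-\E X_k\le C$. These $n$ differences sum to zero, so
\[
\E X_k=\E m+O(1).
\]
It thus suffices to prove \eqref{formula} for $\E m$.

Applying $\E\mathcal Lg=0$ to $g=\int_0^m\psi$ gives
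\[
\eps\langle1\rangle=\langle R\rangle=\sum_kF_kM(1,e_k).
\]
If $\Gamma>1$, take $\theta=1$. By \eqref{sub}, $\E e^m\le C/\eps$, and so $\E m\le L+C$.

If $\Gamma\le1$, take $\delta=1/L$ and $\theta=\Gamma-\delta$. Set $\rho'=\rho$ if $\Gamma=1$, and $\rho'=\rho-1$ if $\Gamma<1$. Since $M$ decreases in its first argument, $M(1,e_k)\le CL^{\rho'}$, by \eqref{c1} in the first case and by \eqref{c2} in the second. Hence $\E e^{\theta m}\le CL^{\rho'}/\eps$, and
\[
\E m\le\frac{L+\rho'\log L+C}{\Gamma-1/L}=\frac{L+\rho'\log L}\Gamma+O(1).
\]

\subsection{Proof of the lower bound}

Let $F_{\min}=\min_kF_k$. By \eqref{mass}, $n\dot m\ge F_{\min}e^{-m}-\eps$ along every path, so $\liminf_{t\to\infty}m(X(t))\ge L+\log F_{\min}$. Under the invariant law, therefore,
\begin{equation}\label{floor}
m\ge L+\log F_{\min}\quad\text{almost surely}.
\end{equation}
This settles the case $\Gamma>1$.

Let $\Gamma\le1$. Take $\psi\equiv1$ and put
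\[
\delta=K/L,\qquad\theta=\Gamma-\delta,\qquad Z=M(\theta,u)=\E e^{-\theta m},
\]
where $K\ge1$ is a large constant to be chosen. Until it is fixed, $c$ and $C$ do not depend on $K$, and $\eps$ is small enough in terms of $K$. We will show that
\begin{equation}\label{goal}
L^{\rho'}Z\le C\eps.
\end{equation}
Since $Z\ge e^{-\Gamma\E m}$ by Jensen's inequality, this is the required lower bound.

Choose critical sets $B_1\supsetneq\dots\supsetneq B_\rho$. Put $B_0=\N$ and $u_i=u_{B_i}$. The chain has maximal size, so $\rho(u_i)=i$. For $1\le i\le\rho$, let
\[
q_i^\pm=u_{i-1}\pm\tfrac1n(u_i-u_{i-1}).
\]
Both are probability vectors with support $B_{i-1}$. Moreover $T(q_i^+)=B_i$, and $q_i^+$ is not uniform on any set. We take $\mathcal P$ to contain these vectors, as well as
\[
q^{[k]}=\frac{\Gamma q+be_k}{\Gamma+b}\qquad\text{for }q\in\{u_i,q_i^+\},\ 1\le i\le\rho,\ k\in\N.
\]

\emph{Step 1: the terms caused by low densities are small.} For these $q$ and small $\delta$, we have $\theta q+be_k\ge\theta'q^{[k]}$ coordinatewise. By \eqref{floor}, $M(\Gamma-\delta/2,u)\le2e^{-K/2}Z$ for small $\eps$. Applying \eqref{c2} with $\delta/2$ in place of $\delta$, and using $\rho(q^{[k]})\le\rho(q)$, we get
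\begin{equation}\label{bdry}
\E e^{-\theta q\cdot X-bX_k}\le M(\theta',q^{[k]})\le Ce^{-K/2}\delta^{-(\rho(q)-1)_+}Z.
\end{equation}

\emph{Step 2: each critical set contributes a factor $1/\delta$.} Define
\[
J_i(\theta)=\E\Big[e^{-\theta u_i\cdot X}\chi\sum_{j\notin B_i}\mu_j\Big].
\]
We claim that, for all large $K$ and $1\le i\le\rho$,
\begin{equation}\label{claim}
J_i(\theta)\ge c\delta^{1-i}Z,\qquad M(\theta,u_i)\ge c\delta^{-i}Z.
\end{equation}
Put $W=\delta^{1-i}Z$, and assume inductively that $M(\theta,u_{i-1})\ge cW$. This holds for $i=1$. By \eqref{c1}, $M(\theta,u_{i-1})$ and $M(\theta,q_i^-)$ are at most $CW$. The Cauchy--Schwarz inequality then gives
\[
M(\theta,q_i^+)\ge M(\theta,u_{i-1})^2/M(\theta,q_i^-)\ge cW.
\]
On the other hand, $\Lambda(\theta,q_i^+)\le-c$ by Lemma~\ref{spec}. Apply the first inequality of Lemma~\ref{mom}(a) to $q_i^+=\frac1nu_i+(1-\frac1n)u_{i-1}$. Since $\chi\sum_{j\notin B_i}\mu_j\le1$, H\"older's inequality and \eqref{bdry} yield
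\[
M(\theta,q_i^+)\le CJ_i(\theta)^{1/n}M(\theta,u_{i-1})^{1-1/n}+Ce^{-K/2}W.
\]
For large $K$, these estimates imply $J_i(\theta)\ge cW$.

Next apply Lemma~\ref{mom}(b) to $u_i$. Using $|\Lambda(\theta,u_i)|+\theta\eps\le C\delta$ and \eqref{bdry}, we obtain
\[
J_i(\theta)\le C\delta M(\theta,u_i)+Ce^{-K/2}W.
\]
For large $K$, this gives $M(\theta,u_i)\ge cW/\delta$, which proves \eqref{claim}. We now fix $K$ large enough for all $\rho$ steps.

\emph{Step 3: comparison with the unused capacity.} Let $\Gamma=1$. Since $e^{-u_\rho\cdot x}\le R/F_{\min}$, Jensen's inequality and \eqref{ER} give
\[
M(\theta,u_\rho)\le(\eps/F_{\min})^{1-K/L}\le C\eps.
\]
Together with \eqref{claim}, this proves \eqref{goal}.

Let $\Gamma<1$. For critical $q$, Lemma~\ref{mom}(c) and \eqref{ER} give $M(\theta',q)\le C\eps$. By \eqref{floor}, $M(\theta',u)\le C\eps^{\theta'-\Gamma}Z$. Lemma~\ref{mom}(a) and induction then give $M(\theta',q)\le C\eps+C\eps^{\theta'-\Gamma}Z$ for all $q\in\mathcal P$. Since $\Lambda(\Gamma,u_\rho)=0$, Lemma~\ref{mom}(b) at $\Gamma$ yields
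\[
J_\rho(\Gamma)\le C\eps+C\sum_kM(\theta',u_\rho^{[k]})\le C\eps+C\eps^{\theta'-\Gamma}Z.
\]
Splitting according to whether $u_\rho\cdot X\le2L/\Gamma$, and using $\theta\ge\Gamma/2$, we find $J_\rho(\theta)\le e^{2K/\Gamma}J_\rho(\Gamma)+\eps$. Therefore \eqref{claim} gives
\[
cL^{\rho-1}Z\le C\eps+C\eps^{\theta'-\Gamma}Z.
\]
For small $\eps$, the last term is at most half of the left-hand side. This proves \eqref{goal} and completes part 2.

\subsection{Proof for the boundary case}

It remains to prove the lower bound in part 3. Take $\psi\equiv1$. Let $\varphi_l=F_l$ and $B=\N\setminus\{l\}$. Then $v_{u_B}=(a_l-F_l)/(n-1)$ has mean zero and is not constant. Hence $\Lambda(\theta,u_B)\ge c\theta^2$ for $0<\theta\le2$.

For $q\ne u$, the function $v_q$ is negative in a fault-free mode. Its mean and asymptotic variance thus cannot both vanish, so the analytic function $\Lambda(\cdot,q)$ is not identically zero. Fix $\theta_1\in(0,b]$ with $\Lambda(\theta_1,q)\ne0$ for all $q\in\mathcal P\setminus\{u\}$. Induct over $\mathcal P$, using Lemma~\ref{mom}(a) where this eigenvalue is negative, and Lemma~\ref{mom}(c) with \eqref{ER} where it is positive. The result is
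\[
M(\theta_1,e_k)\le C\eps+CM(\theta_1,u).
\]
By Lemma~\ref{mom}(c) again, $M(\theta_1,u)\le M(\frac{n-1}n\theta_1,u_B)\le C\eps$. Thus $\E e^{-bX_k}\le C\eps$ for every $k$.

Now apply Lemma~\ref{mom}(b) to $u_B$ with $\theta=K\eps$. For a large constant $K$ it gives $(cK-1)M(\theta,u_B)\le C$, and hence $M(\theta,u_B)\le1/e$. By Jensen's inequality, $\E[u_B\cdot X]\ge1/(K\eps)$. This completes the proof of Theorem~\ref{main}.\hfill$\square$

\section{Resilience analysis}\label{sec:res}

When $\varphi_k<F_k$ for all $k$, the ratio of the mean density with faults to the density without faults tends, as $\eps\downarrow0$, to the \emph{congestion multiplier}
\[
\kappa=\max\{1,1/\Gamma\}.
\]
We now study how \eqref{formula} depends on the network. Limits in the network parameters are always taken after the limit $\eps\downarrow0$. For independent two-state sensors, we identify a mode with its set of faulty sensors.

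\subsection{Impact of failure and repair rates}

Replacing $Q$ by $Q/\tau$ stretches every fault and every healthy period by the factor $\tau$. This leaves the probabilities $p_s$, and hence all the bounds in \cite{xj}, unchanged. It replaces $\Gamma$ by $\Gamma/\tau$. So if $\Gamma<\infty$, the added congestion is bounded for $\tau<\Gamma$, is $\rho\log L+O(1)$ per link at $\tau=\Gamma$, and is of order $L$ for $\tau>\Gamma$. For the baseline network of \cite{xj}, the threshold has a closed form.

\begin{prp}
Let $n=2$ and $F_1=F_2=1/2$. Let the sensors be independent, each failing at rate $\lambda>0$ and recovering at rate $\nu>0$. Then the resilience score is $1$, $\rho=1$, and
\[
\Gamma=2\big(\sqrt{\lambda^2+\lambda\nu+\nu^2}-\lambda\big).
\]
\end{prp}

\begin{proof}
We have $\varphi_k=(1-p_\emptyset)/2<1/2$. By symmetry it suffices to consider $B=\{2\}$. In the modes $\emptyset,\{1\},\{2\},\{1,2\}$, the function $v_{u_B}$ equals $-\frac12,\frac12,-\frac12,0$. It takes a positive value, so $\Gamma<\infty$. With $y=\Gamma/2$, the Perron vector $(h_0,h_1,h_2,h_{12})$ at $\theta=\Gamma$ satisfies
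\begin{gather*}
(2\lambda+y)h_0=\lambda(h_1+h_2),\qquad 2h_{12}=h_1+h_2,\\
(\lambda+\nu-y)h_1=(\lambda+\nu+y)h_2=\nu h_0+\lambda h_{12}.
\end{gather*}
Eliminating $h$ gives $(\lambda+\nu)^2-y^2=(\lambda+\nu)\big(\lambda+2\lambda\nu/(2\lambda+y)\big)$. For $y>0$, this reduces to $y^2+2\lambda y=\nu(\lambda+\nu)$.
\end{proof}

The lower bound on throughput in \cite{xj} is smallest at failure probability $1/2$. For this network, that dip belongs to the bound alone, since the score is always $1$. The failure rate does affect congestion, but only within limits: for fixed $\nu$, the exponent $\Gamma$ decreases from $2\nu$ to $\nu$ as $\lambda$ increases from $0$ to $\infty$. A mean repair time of at most $1$ therefore gives bounded added congestion at every failure rate. A mean repair time of at least $2$ gives $\kappa>1$ at every positive failure rate. Repair times remain decisive in larger networks.

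\begin{prp}
For any $n\ge2$ and any capacities, let the sensors be independent, with fixed repair rates $\nu_j>0$ and positive failure rates that tend to zero. Then
\[
\kappa\to\max\Big\{1,\ \max_{j\ne k}\frac{F_k}{\nu_j}\Big\}.
\]
\end{prp}

\begin{proof}
Eventually $\varphi_k<F_k$ for all $k$. At zero failure rates, $Q$ is triangular. By continuity of eigenvalues,
\[
\Lambda(\theta,u_B)\to\max_{D\subseteq\N}\Big(\theta v_{u_B}(D)-\sum_{j\in D}\nu_j\Big).
\]
The term $D=\emptyset$ is negative for $\theta>0$. Hence $\Gamma$ tends to the minimum of $\sum_{j\in D}\nu_j/v_{u_B}(D)$ over pairs $(B,D)$ with $v_{u_B}(D)>0$. For such a pair, $v_{u_B}(D)\le F_k-a_k(D)$ for some $k\in B$, and positivity forces $D$ to contain some $j\ne k$. The ratio is then at least $\nu_j/F_k$. Equality holds for $B=\{k\}$ and $D=\{j\}$.
\end{proof}

Thus, if the mean repair time of one sensor exceeds $1/F_k$ for some other link $k$, making failures rare does not bring $\kappa$ close to $1$.

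\subsection{Impact of the number of links}

Only the fault-free modes restore the balance between crowded links. These modes become rare as the network grows.

\begin{prp}
Let $F_k=1/n$, and let the sensors be independent with fixed failure rate $\lambda>0$ and repair rate $\nu>0$. Put $\omega=\nu/(\lambda+\nu)$. The resilience score is $1$ for every $n$, and
\[
\kappa\sim\frac1{\lambda n^2\omega^{n-1}}\qquad(n\to\infty).
\]
\end{prp}

\begin{proof}
Here $p_\emptyset=\omega^n$ and $\varphi_k=(1-\omega^n)/n<1/n$. The generator is self-adjoint in $L^2(p)$, with spectral gap $\lambda+\nu$ for every $n$. Let $\sigma^2(v)$ be the asymptotic variance of $\int_0^tv(S)\,d\tau$. Then $\sigma$ is a seminorm, bounded by a constant multiple of the $L^2(p)$ norm uniformly in $n$. Since $|v_{u_B}|\le1$, perturbation theory for an isolated eigenvalue \cite{kato} gives, for small $\theta$ and uniformly in $n$ and $B$,
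\begin{equation}\label{pert}
\Lambda(\theta,u_B)=\theta\,\E v_{u_B}+\tfrac12\theta^2\sigma^2(v_{u_B})+O(\theta^3).
\end{equation}

The functions $\alpha_k=a_k+(\chi-1)/n$ are exchangeable and sum to zero. With $d=1/|B|-1/n\in[n^{-2},1]$, we have $v_{u_B}=-u_B\cdot\alpha-d\chi$. It follows that
\[
\E v_{u_B}=-d\omega^n,\qquad\sigma^2(u_B\cdot\alpha)=\frac{dn}{n-1}\sigma^2(\alpha_1),\qquad\sigma(\chi)=O(\omega^{n/2}).
\]
Let $\xi$ be the indicator that sensor 1 is faulty. By Hoeffding's inequality for the number of other faulty sensors, $na_1-\xi/(1-\omega)\to0$ in $L^2(p)$. Hence $n^2\sigma^2(\alpha_1)\to\sigma^2(\xi)/(1-\omega)^2=2\omega/\lambda$, and $\sigma^2(v_{u_B})\sim2d\omega/(\lambda n^2)$ uniformly in $B$.

Evaluate \eqref{pert} at $\theta=(1\pm\zeta)\lambda n^2\omega^{n-1}$, for fixed $\zeta\in(0,1)$. Since $\theta$ is exponentially small, the cubic term is negligible, and $\Lambda$ has the sign $\pm$ for large $n$. Thus $\Gamma_B\sim\lambda n^2\omega^{n-1}$ uniformly in $B$.
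\end{proof}

\subsection{Impact of unequal capacities}

Unequal capacities can make nested sets critical at the same time. One unreliable sensor is enough to produce the longest possible chain.

\begin{prp}
Let only sensor 1 fail, with failure rate $\lambda>0$ and repair rate $\nu>0$. For every $n\ge2$ and $\gamma>0$, there are capacities such that $\varphi_k<F_k$ for all $k$, $\Gamma=\gamma$ and $\rho=n-1$.
\end{prp}

\begin{proof}
Let $\omega=\nu/(\lambda+\nu)$, so that $\varphi_1=1-\omega$. The function
\[
H(y)=\frac{y(1-y)}{(\lambda+\nu)(\omega-y)}
\]
is strictly convex and increases from $0$ to $\infty$ on $[0,\omega)$. Define $y_i$ by $H(y_i)=i/\gamma$ for $0\le i\le n-1$. The increments $F_{i+1}:=y_i-y_{i-1}$, $1\le i\le n-1$, are positive and decreasing, and $F_1:=1-y_{n-1}>\varphi_1$.

If $1\in B\subsetneq\N$, then $v_{u_B}<0$ in both modes, so $\Gamma_B=\infty$. If $1\notin B$, a two-by-two determinant gives
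\[
\Gamma_B=|B|\Big(\frac\nu{F(B)}-\frac\lambda{1-F(B)}\Big)=\frac{|B|}{H(F(B))}.
\]
Since $F(B)\le y_{|B|}$, this is at least $\gamma$. Equality holds for the nested sets $\{2,\dots,i+1\}$, $1\le i\le n-1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Networks with the same, perfect, resilience score can behave very differently near capacity. Their sensing faults may add a bounded amount of traffic, add a doubly logarithmic amount, multiply the density by a constant, or raise it to order $1/\eps$. Theorem~\ref{main} decides which case occurs for every network in our model.

Several questions remain. We have not identified the bounded term in \eqref{formula} or the constant in the boundary case, and we have not treated demands near a resilience score smaller than $1$. Our constants are not uniform in $n$ or in the transition rates, so joint limits require further work. Finally, the threshold $\Gamma=1$ reflects the exponential approach of the flow function to capacity, and other flow functions may lead to other laws.

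\section*{Appendices}

\subsection*{The Perron eigenvalue and the proof of Lemma~\ref{spec}}

For $w:\mathcal S\to\mathbb R$, let $\Lambda[w]$ be the Perron eigenvalue of $Q+\diag(w)$. We use the following standard facts. The eigenvalue is simple and analytic in $w$, and its left and right eigenvectors are positive. It is at least every diagonal entry, and $\Lambda[w+t]=\Lambda[w]+t$ for constant $t$. At $\theta=0$, the function $\Lambda[\theta w]$ has value $0$ and derivative $\sum_sp_sw(s)$. Its second derivative there is the asymptotic variance $\sigma^2(w)$, which is positive unless $w$ is constant.

We also use convexity in a strict form (compare \cite{fr}). If $c_i>0$ and $\sum_ic_i=1$, then
\begin{equation}\label{convex}
\Lambda\Big[\sum_ic_iw_i\Big]\le\sum_ic_i\Lambda[w_i],
\end{equation}
with equality only if the $w_i$ differ by constants. To see this, let $h_i$ be the right eigenvectors and $h=\prod_ih_i^{c_i}$. The inequality of arithmetic and geometric means, applied to the ratios $h_i(s')/h_i(s)$, gives
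\[
Qh/h\le\sum_ic_i\,Qh_i/h_i=\sum_ic_i(\Lambda[w_i]-w_i).
\]
Multiplying by $h$ and pairing with the left eigenvector for $\sum_ic_iw_i$ gives \eqref{convex}. Equality forces the ratios to agree whenever $\lambda_{s,s'}>0$. By irreducibility the $h_i$ are then proportional, so $\Lambda[w_i]-w_i$ does not depend on $i$.

To prove Lemma~\ref{spec}, decompose $q$ over its upper level sets:
\[
q=\sum_ic_iu_{A_i},\qquad A_1\subsetneq A_2\subsetneq\cdots,\qquad c_i>0,\qquad\sum_ic_i=1.
\]
Because the sets are nested, $q_*=\sum_ic_i/|A_i|$, and hence $v_q=\sum_ic_iv_{u_{A_i}}$. By \eqref{convex},
\[
\Lambda(\theta,q)\le\sum_ic_i\Lambda(\theta,u_{A_i}).
\]
Since $q\ne u$, we have $A_1\neq\N$. The right-hand side is thus negative for $0<\theta<\Gamma$ and nonpositive at $\Gamma$.

Suppose that $\Lambda(\Gamma,q)=0$. Then every $\Lambda(\Gamma,u_{A_i})$ is zero and the functions $v_{u_{A_i}}$ differ by constants, so these functions coincide. But in a fault-free mode $v_{u_A}=-F(\N\setminus A)/|A|$, which increases strictly with $A$. There is therefore only one level set, and $q$ is critical.

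Finally, for critical $q$, the function $\Lambda(\cdot,q)$ is smooth and convex, negative at $\Gamma/2$ and zero at $\Gamma$. The remaining assertions follow.\hfill$\square$

\subsection*{Convergence of the mean densities in subsection~\ref{sec:stab}}

We use the one-norm contraction of monotone flow networks \cite{cls}. Let $(S',X')$ be a stationary copy of the process with finite mean. Couple the modes so that they agree after a time $\tau$ with $\E\tau<\infty$. The Jacobian of $\mu(s,\cdot)$ has nonnegative off-diagonal entries and zero column sums. Hence, for almost every $t>\tau$,
\[
\frac d{dt}|X-X'|\le-\sum_k|f_k(X_k)-f_k(X'_k)|.
\]
So $|X-X'|$ decreases to a limit. By stationarity, $X'$ almost surely spends infinite time in some bounded set. If the limit were positive, the right-hand side would be bounded away from zero during that time, because each $f_k$ is strictly increasing. This is impossible, so the limit is zero.

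The vector field has one-norm at most $2$, so $|X(t)-X'(t)|\le|X(0)-X'(0)|+4\tau$ for all $t$. Dominated convergence gives $\E X_k(t)\to\E X'_k(0)$.\hfill$\square$

\end{document}
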